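\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbf R}
\newcommand{\Z}{\mathbf Z}
\newcommand{\DD}{\mathfrak D}
\newcommand{\OO}{\mathcal O}
\DeclareMathOperator{\Log}{Log}

\begin{document}
\title[Kolmogorov's uniform limit theorem]{Exact asymptotics in Kolmogorov's\\ first uniform limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\psi(n)$ be the supremum, over all distributions $F$ on the line, of the uniform distance from the $n$-fold convolution of $F$ to the class of infinitely divisible laws. Arak showed that $\psi(n)$ has order $n^{-2/3}$. We prove that $n^{2/3}\psi(n)$ converges and find the limit, $0.0678\ldots$ Binomial laws with success probability $0.561\ldots\times n^{-2/3}$ are asymptotically extremal. The proof rests on a structure theorem. Up to an error $O(n^{-b})$ in the uniform distance, every $n$-fold convolution on the line is the $n$-fold convolution of a law having all but $O(n^{-1+\varepsilon})$ of its mass on $O(1)$ points. The constants depend only on $b$ and $\varepsilon$.
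\end{abstract}

\keywords{sums of independent random variables, infinitely divisible approximation, Kolmogorov's problem, binomial distribution}

\maketitle

\section{Introduction}

The binomial distribution has two classical approximations, the normal law and the Poisson law, and both are infinitely divisible. Much of the theory of sums of independent terms asks how typical this example is. Zaitsev \cite{Z25} recently showed that a sum of independent centered terms bounded by $\tau$ lies within $c\tau$ of the normal law in an exponential transport distance, whatever its variance. He regards such sums as an extension of the binomial scheme and relates his bound to Kolmogorov's program \cite{K56} of approximations that are uniform in the distributions of the terms. We take up the first question of that program, in which the terms are identically distributed and otherwise arbitrary. The binomial distribution turns out to be asymptotically the worst case.

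Products and powers of measures will mean convolutions. Let $\rho$ be the uniform distance between distribution functions, let $\DD$ be the class of infinitely divisible distributions on $\R$, and put
\[
\psi(n)=\sup_F\rho(F^n,\DD),\qquad \rho(G,\DD)=\inf_{D\in\DD}\rho(G,D),
\]
where $F$ runs over all distributions on $\R$. Kolmogorov \cite{K56} discovered that $\psi(n)\le cn^{-1/5}$, and the behavior of $\psi(n)$ became known as Kolmogorov's problem. After an improvement by Prokhorov, Kolmogorov \cite{K63} reached the order $n^{-1/3}$; see also \cite{LC,IP}. Meshalkin \cite{M61} obtained the lower bound $n^{-2/3}$ up to a logarithmic factor. Finally, Arak \cite{A81,A82} proved that
\begin{equation}\label{arak}
c_1n^{-2/3}\le\psi(n)\le c_2n^{-2/3}.
\end{equation}
The history is described in \cite{AZ,CN}. As far as we know, \eqref{arak} has remained the best result. It does not show whether $n^{2/3}\psi(n)$ converges or which distributions are hardest to approximate. We prove convergence and exhibit an extremal sequence.

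We need some notation. The unit mass at $x$ is $E_x$, and $E=E_0$. For a finite signed measure $W$, the total variation norm is $\|W\|$, and $|W|=\sup_x|W\{(-\infty,x]\}|$. Thus $|W|\le\|W\|$ and $|VW|\le|V|\,\|W\|$. For a finite measure $\Lambda\ge0$, the compound Poisson law with spectral measure $\Lambda$ is $e(\Lambda)=\exp(\Lambda-\Lambda\{\R\}E)$. The standard normal distribution function and density are $\Phi$ and $\phi$. The letter $c$ stands for positive constants that may change from place to place. Put
\begin{equation}\label{mu}
\mu=\min_{\beta\in\R}\,\max_{x\in\R}\,|x^3-\beta x|\,e^{-x^2/2}=0.6425\ldots
\end{equation}
and
\[
K(\alpha)=\frac1{\sqrt{2\pi}}\min\Big\{\frac{\alpha}{2\sqrt e},\ \frac{\mu}{12\,\alpha^2}\Big\},\qquad\alpha>0 .
\]

\begin{theorem}\label{T1}
We have
\[
\lim_{n\to\infty}n^{2/3}\psi(n)=\max_{\alpha>0}K(\alpha)=\frac1{\sqrt{2\pi}}\Big(\frac{\mu}{48\,e}\Big)^{1/3}=0.0678\ldots
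\]
\end{theorem}

\begin{theorem}\label{T2}
Let $H=(1-p)E+pE_1$, where $p=p_n$ and $n^{2/3}p\to\alpha\in(0,\infty)$. Then $n^{2/3}\rho(H^n,\DD)\to K(\alpha)$.
\end{theorem}

The maximum of $K$ is attained at $\alpha=(\mu\sqrt e/6)^{1/3}=0.561\ldots$, so the corresponding binomial laws are asymptotically extremal among all $n$-fold convolutions. The proofs also give both theorems, with the limits doubled, for the distance
\[
\rho^*(F,G)=\sup_{x<y}|(F-G)\{(x,y]\}|.
\]
They give no estimate of the speed of convergence.

The two branches of $K$ have a simple origin. An infinitely divisible law on the nonnegative integers has variance at least equal to its mean, whereas the binomial variance is smaller than the mean. One may accept this defect and use the Poisson law, which gives the first branch. Or one may shift the law by one unit and allow jumps $-1$ and $2$. Three cumulants can then be adjusted freely, and the error in the fourth gives the second branch. Approximation of binomial laws by shifted compound Poisson laws with fitted moments goes back to Meshalkin \cite{M60} and Presman \cite{P83}. The order $\min\{p,(np)^{-2}\}$ in this range of $p$ appears in \cite{P83}.

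To pass from binomial laws to arbitrary $F$ we use the following result, which requires no assumptions on $F$.

\begin{theorem}\label{T3}
For any $b>0$ and $0<\varepsilon<1$ there is $c=c(b,\varepsilon)$ with the following property. For every distribution $F$ on $\R$ and every $n\ge1$ there are a distribution $H$ and a set $Y$ of at most $c$ points such that
\[
\rho(F^n,H^n)\le c\,n^{-b},\qquad H\{\R\setminus Y\}\le c\,n^{-1+\varepsilon}.
\]
\end{theorem}

The principle that a concentrated sum has arithmetically structured terms is central to Arak's work. It reappeared in the inverse Littlewood--Offord theory of Tao and Vu \cite{TV} and Nguyen and Vu \cite{NV}; the two theories are compared in \cite{EGZ,GZ}. Our Lemma \ref{growth} is the Fourier argument of \cite{NV}, which builds on Hal\'asz \cite{H}. The choice of a maximal dissociated sequence in Lemma \ref{compress} follows \cite{TV}. Moment matching was used to simplify sums of indicators in \cite{DP}. We do not use \eqref{arak}, so the paper also contains a new proof of Arak's bounds for large $n$.

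\section{Properties of differences of convolutions}

For $x\in\R$ and a finite signed measure $\Lambda$, put
\begin{gather*}
\Delta(x)=E_x-E,\qquad \Sigma(x)=\Delta(x)+\Delta(-x)=E_{-x}\Delta(x)^2,\\
\Delta[\Lambda]=\Lambda-\Lambda\{\R\}E,\qquad
L(x)=\sum_{j=1}^{q-1}\frac{(-1)^{j-1}}{j}\,\Delta(x)^j .
\end{gather*}
The measure $L(x)$ serves as a logarithm of $E_x$. The integer $q$ will be specified later.

\begin{lemma}\label{taylor}
Let a real Laurent polynomial $R(z_1,\dots,z_s)$ vanish to order $j$ at $(1,\dots,1)$. Then $R(E_{x_1},\dots,E_{x_s})$ is a sum of terms $W\Delta(x_{i_1})\cdots\Delta(x_{i_j})$. Their number and the norms $\|W\|$ are bounded in terms of $s$, $j$, and bounds for the exponents and coefficients of $R$. In particular, for every distribution $G$,
\[
\|G^jR(E_{x_1},\dots,E_{x_s})\|\le c\max_i\|G\Delta(x_i)\|^j .
\]
\end{lemma}

\noindent{\bf Proof.} Multiply $R$ by a monomial to obtain a polynomial, and expand it in powers of $z_i-1$. \qed\medskip

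The order of vanishing can be checked by substituting $z_i=e^{t_i}$. For example, let
\begin{equation}\label{omega}
\Omega(x)=L(x)-\Delta(x)+\tfrac16\Delta(2x)+\tfrac13\Delta(-x).
\end{equation}
Since $t-(e^t-1)+\frac16(e^{2t}-1)+\frac13(e^{-t}-1)=t^4/12+O(t^5)$, for $q\ge5$ we have
\begin{equation}\label{omega4}
\Omega(x)=\tfrac1{12}\Delta(x)^4+W\Delta(x)^5,\qquad\|W\|\le c(q).
\end{equation}
We also need long steps. For an integer $a\ge1$,
\begin{equation}\label{dil}
\begin{gathered}
\Delta(ax)=W_1\Delta(x),\qquad \Delta(ax)-a\Delta(x)=W_2\Delta(x)^2,\\
\Sigma(ax)-a^2\Sigma(x)=W_4\Delta(x)^4,\qquad\text{where }\|W_j\|\le a^j.
\end{gathered}
\end{equation}
This follows from the identities
\[
\Delta(ax)=\Delta(x)\sum_{m=0}^{a-1}E_{mx},\qquad
\Sigma(ax)-a^2\Sigma(x)=\Sigma(x)\sum_{m=1}^{a-1}(a-m)\Sigma(mx).
\]

The next two lemmas are standard in substance.

\begin{lemma}\label{smooth}
{\rm a)} If $H$ and $V$ are distributions and $H\ge p_0E+p_1V$ with $p_0,p_1>0$, then
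\[
\|H^m(V-E)\|\le(mp_0)^{-1/2}+(mp_1)^{-1/2}.
\]

{\rm b)} Let $U$ be a distribution. Let $G$ be either $e(m\theta U)$ or a product of $m$ distributions, each at least $\theta U$. Then, for integers $0\le l\le m\theta/2$ and all $W$,
\[
\|GW\|\le\|U^lW\|+e^{-m\theta/8}\|W\|.
\]
\end{lemma}

\noindent{\bf Proof.} a) Regard $H$ as a mixture. Let $S$ be a sum of $m+1$ independent terms with law $H$, of which $N_0$ come from $E$ and $N_1$ from $V$. By symmetry,
\[
H^m(V-E)\{A\}=\mathbf E\,\Big(\frac{N_1}{(m+1)p_1}-\frac{N_0}{(m+1)p_0}\Big)\mathbf 1\{S\in A\}.
\]
The two fractions have mean one and variances at most $(mp_1)^{-1}$ and $(mp_0)^{-1}$.

b) The law $G$ is a mixture of distributions having the factor $U^N$, where $N$ is Poisson or binomial with mean $m\theta$. Apply Chernoff's bound to $\mathbf P\{N<l\}$. \qed

\begin{lemma}\label{normal}
Fix $s\ge1$ and $j\ge0$. Let $\lambda_1,\dots,\lambda_s\asymp N\to\infty$ and $x_1,\dots,x_s\ne0$. Put $P=e(\sum\lambda_iE_{x_i})$, $a=\sum\lambda_ix_i$ and $\sigma^2=\sum\lambda_ix_i^2$. Then, uniformly in $y$ and in the points $x_i$,
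\[
P\Delta(x_{i_1})\cdots\Delta(x_{i_j})\{(-\infty,a+\sigma y]\}
=\frac{x_{i_1}\cdots x_{i_j}}{(-\sigma)^j}\,\Phi^{(j)}(y)+O(N^{-(j+1)/2}).
\]
\end{lemma}

\noindent{\bf Proof.} Let $A_k=e(\lambda E_1)\Delta(1)^k$, and let $B_k$ be the signed measure with Fourier transform $(it)^k\exp\{i\lambda t-\lambda t^2/2\}$. Both have norm $O(\lambda^{-k/2})$. For $A_k$, this follows by splitting the Poisson law into $k$ factors and using $\|e(\lambda E_1)\Delta(1)\|\le\lambda^{-1/2}$. Moreover,
\begin{equation}\label{AB}
|A_k-B_k|=O(\lambda^{-(k+1)/2}).
\end{equation}
For $k=0$ this is the Berry--Esseen bound. For $k\ge1$, the distribution function of $A_k$ at an integer $m$ is $-A_{k-1}\{m\}$, and that of $B_k$ is minus the density of $B_{k-1}$. On $[-\pi,\pi]$ the Fourier transforms of $A_{k-1}$ and $B_{k-1}$ differ by at most $c(|t|^k+\lambda|t|^{k+2})e^{-\lambda t^2/5}$. The inversion formulas give \eqref{AB} at the integers. Between consecutive integers the distribution function of $B_k$ changes by $O(\lambda^{-(k+1)/2})$.

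The measure in the lemma is a product of $s$ dilated measures $A_k$. Since $A_k-B_k$ has total mass zero, dilation preserves \eqref{AB}. Replace the factors one at a time by the dilated $B_k$, using $|VW|\le|V|\,\|W\|$. The resulting measure has Fourier transform $x_{i_1}\cdots x_{i_j}(it)^j\exp\{iat-\sigma^2t^2/2\}$. \qed\medskip

The last lemma of this section supplies the test functions for the lower bounds.

\begin{lemma}\label{dual}
The minimum in \eqref{mu} is attained at some $\beta_0>0$. There are $0<y_1<y_2$ and $w_1,w_2>0$ with $w_1+w_2=1/2$ such that the following holds. Put
\begin{gather*}
f_2=-\tfrac12\mathbf 1_{(-1,1]},\qquad f_4=w_1\mathbf 1_{(-y_1,y_1]}-w_2\mathbf 1_{(-y_2,y_2]},\\
G_j(y)=\int f_j(x+y)\,\phi(x)\,dx .
\end{gather*}
Then $G_2$ and $G_4$ are even and strictly increasing on $[0,\infty)$, and
\[
G_2''(0)=\phi(1),\qquad G_4''(0)=0,\qquad G_4^{(4)}(0)=\mu/\sqrt{2\pi}.
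\]
\end{lemma}

\noindent{\bf Proof.} For $\beta>0$, the odd function $(x^3-\beta x)e^{-x^2/2}$ has on $(0,\infty)$ a negative minimum at $y_1$ and a positive maximum at $y_2>y_1$. These points solve $y^4-(3+\beta)y^2+\beta=0$. As $\beta$ grows, the depth of the minimum increases continuously from $0$ to $\infty$, and the maximum decreases. They coincide for exactly one value $\beta_0=1.640\ldots$ Since $\beta\le0$ gives a larger maximum, their common value is $\mu$. Take $y_1,y_2$ for $\beta=\beta_0$, and choose the weights so that
\[
w_1y_1\phi(y_1)=w_2y_2\phi(y_2)=:w.
\]

The derivative of $\Phi(x-y)-\Phi(-x-y)$ in $y$ is $-2\phi(x)e^{-y^2/2}\sinh xy$. Hence
\[
G_2'(y)=\phi(1)e^{-y^2/2}\sinh y,\qquad
G_4'(y)=2we^{-y^2/2}\Big(\frac{\sinh y_2y}{y_2}-\frac{\sinh y_1y}{y_1}\Big).
\]
Both are positive for $y>0$, and the second derivatives at zero are as stated. Finally,
\begin{align*}
G_4^{(4)}(0)&=2w(y_2^2-y_1^2)\\
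&=2w_2(y_2^3-\beta_0y_2)\phi(y_2)-2w_1(y_1^3-\beta_0y_1)\phi(y_1)=\mu/\sqrt{2\pi}.
\end{align*}
\qed

\section{Proof of Theorem \ref{T3}}

We write $kX$ for the set of sums of $k$ elements of $X$, with repetitions allowed.

\begin{lemma}\label{growth}
Let $B>0$, $n\ge c(B)$ and $k\ge1$. If $F^n$ has an atom of mass at least $n^{-B}$, then there is a finite set $X$ with
\[
F\{\R\setminus X\}\le c(B)\,k^2n^{-1}\log n,\qquad \#(kX)\le8n^B.
\]
\end{lemma}

\noindent{\bf Proof.} Let $\Gamma$ be the countable group generated by the atoms of $F$, with the discrete topology. Let $m$ be the Haar probability measure on its group of characters, and put $\varphi(\chi)=\sum_xF\{x\}\chi(x)$. Only the discrete part of $F$ contributes to the atoms of $F^n$, so $\int|\varphi|^n\,dm\ge n^{-B}$. Thus the set $T=\{|\varphi|^n\ge n^{-B}/2\}$ has $m(T)\ge n^{-B}/2$.

On $T$ we have $1-|\varphi|^2\le cn^{-1}\log n$. Consequently, the continuous part of $F$ has mass at most $cn^{-1}\log n$, and
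\[
\sum_{x,y}F\{x\}F\{y\}\,|\chi(x-y)-1|^2\le2(1-|\varphi(\chi)|^2)\le cn^{-1}\log n,\qquad\chi\in T.
\]
The function
\[
\nu(x)=\Big(\frac1{m(T)}\int_T|\chi(x)-1|^2\,dm\Big)^{1/2}
\]
is subadditive on $\Gamma$. By averaging, $\sum_xF\{x\}\nu(x-a)^2\le cn^{-1}\log n$ for some $a\in\Gamma$. Put $X=\{x\in\Gamma:\nu(x-a)\le1/k\}$. Chebyshev's inequality gives the first assertion.

Every $x\in k(X-a)$ has $\nu(x)\le1$, and therefore $|\int_T\chi(x)\,dm|\ge m(T)/2$. By Parseval's identity there are at most $4/m(T)$ such points. \qed

\begin{lemma}\label{compress}
Let $d,h\ge1$ be integers and $k\ge c(d,h)$. Let $U$ be a distribution on a set $X$ with $\#(kX)\le k^d$. Then there are measures $U',U''\ge0$ on $X$ such that $U'+U''$ is a distribution, $U'$ has at most $c(d,h)$ atoms, $\|U''\|\le k^{-1/4}$, and
\[
\|U^{3hk}(U-U'-U'')\|\le c(d,h)\,k^{-h/3}.
\]
\end{lemma}

\noindent{\bf Proof.} Let $S=\xi_1+\dots+\xi_k$, with independent terms of law $U$. By independence, the sum of the mutual informations $I(\xi_i;S)$ is at most the entropy of $S$. Hence $I(\xi_1;S)\le dk^{-1}\log k$, and Pinsker's inequality gives
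\[
\sum_xU\{x\}\,\|U^{k-1}(E_x-U)\|^2\le2dk^{-1}\log k .
\]
Let $X'=\{x\in X:\|U^{k-1}(E_x-U)\|\le k^{-1/3}\}$, and let $U''$ be the restriction of $U$ to $X\setminus X'$. Then $\|U''\|\le2dk^{-1/3}\log k\le k^{-1/4}$. After a translation we may assume that $0\in X'$. The function $\omega(x)=\|U^k\Delta(x)\|$ is even and subadditive, and $\omega\le2k^{-1/3}$ on $X'$.

Put $M=\lfloor k^{1/6}\rfloor$. Choose a longest sequence $y_1,\dots,y_s\in X'$ for which the sums $\sum j_ly_l$ with integers $0\le j_l\le M$ are all distinct. Then $s\le6d$, since otherwise $kX$ would contain $(M+1)^{6d+1}>k^d$ points. By maximality, each $x\in X'$ satisfies an integer relation
\[
jx=j_1y_1+\dots+j_sy_s,\qquad1\le j\le M,\quad|j_l|\le M.
\]

Take $q=3h$ in the definition of $L$. By Lemma \ref{taylor},
\[
\|U^{qk}(L(y+z)-L(y)-L(z))\|\le c\max\{\omega(y),\omega(z)\}^q.
\]
Build up each side of the relation by adding one term $x$ or $\pm y_l$ at a time. There are at most $cM$ steps, and all partial sums have $\omega\le ck^{-1/6}$. Thus the measure $\Theta_x=\sum_l(j_l/j)L(y_l)$ satisfies
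\[
\|U^{qk}(L(x)-\Theta_x)\|\le cMk^{-h/2},\qquad\|\Theta_x\|\le cM.
\]
It follows that $\|U^{qk}(L(x)^i-\Theta_x^i)\|\le cM^ik^{-h/2}\le ck^{-h/3}$ for $i<h$. Applying Lemma \ref{taylor} to $E_x-\sum_{i<h}L(x)^i/i!$, we conclude that
\begin{equation}\label{findim}
\Big\|U^{qk}\Big(E_x-\sum_{i<h}\Theta_x^i/i!\Big)\Big\|\le ck^{-h/3},\qquad x\in X'.
\end{equation}

The function $x\mapsto\sum_{i<h}\Theta_x^i/i!$ takes its values in the span of the monomials of degree less than $h$ in $L(y_1),\dots,L(y_s)$. This space has dimension at most $c$. By Carath\'eodory's theorem, there is a measure $U'\ge0$ on at most $c$ points of $X'$ with the same mass as $U-U''$ and the same integral of this function. Integrate \eqref{findim} with respect to both measures. \qed\medskip

\noindent{\bf Proof of Theorem \ref{T3}.} Constants now depend on $b$ and $\varepsilon$, and we may assume that $n$ is large.

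First we create an atom. Let $Q(w)=\max_xF^n\{[x,x+w]\}$. If $Q(0)\ge n^{-b}$, put $H_0=F$. Otherwise, since $Q$ is right-continuous and tends to one, there is $w>0$ with $Q(w)<n^{-b}\le Q(2w)$. Round each term down to a multiple of $w/n$, and let $H_0$ be the law of a rounded term. The sum decreases by at most $w$, so $\rho(F^n,H_0^n)\le n^{-b}$. Also, $H_0^n$ gives mass at least $n^{-b}$ to a set of $3n+1$ points. In either case $H_0^n$ has an atom of mass at least $n^{-b-2}$.

Put $k=\lfloor n^{\varepsilon/3}\rfloor$ and $\theta=n^{-1+\varepsilon}$. Lemma \ref{growth} gives a set $X$ with $H_0\{\R\setminus X\}\le\theta$ and $\#(kX)\le k^d$, where $d\le c$. Fix $h\le c$ such that $k^{-h/3}\le n^{-b-1}$.

We construct distributions $H_j=A_j+R_j+Z_j$ with nonnegative parts. The measure $A_j$ will have at most $cj$ atoms, $R_j$ will be concentrated on $X$, and
\[
\|R_j\|\le k^{-j/4},\qquad\|Z_j\|\le(j+1)\theta.
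\]
To start, let $A_0=0$ and let $R_0$ be the restriction of $H_0$ to $X$. If $\|R_j\|\le\theta$, stop and take $H=H_j$. Otherwise write $R_j=tU$, where $U$ is a distribution and $t>\theta$. Apply Lemma \ref{compress} to $U$ and put
\[
A_{j+1}=A_j+(t-\theta)U',\qquad R_{j+1}=(t-\theta)U'',\qquad Z_{j+1}=Z_j+\theta U.
\]
Both $H_j$ and $H_{j+1}$ are at least $\theta U$, and
\[
H_j^n-H_{j+1}^n=(t-\theta)(U-U'-U'')\sum_{i=0}^{n-1}H_j^iH_{j+1}^{n-1-i}.
\]
Since $3hk\le(n-1)\theta/2$, Lemmas \ref{smooth}\,b) and \ref{compress} give $\|H_j^n-H_{j+1}^n\|\le cn^{-b}$. The construction stops after at most $c$ steps. Take for $Y$ the support of the last $A_j$. \qed

\section{Proof of the upper bounds in Theorems \ref{T1} and \ref{T2}}

From now on $n$ runs through an infinite set of integers, and all objects may depend on $n$. Implied constants may depend on the sequence considered, but not on $n$. We take $q=12$.

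We study sequences of distributions
\begin{equation}\label{H}
H=p_0E+\sum_{i=1}^{r+1}p_iV_i,\qquad p_0\ge p_1\ge\dots\ge p_{r+1},
\end{equation}
where $V_i=E_{x_i}$ with $x_i\ne0$ for $i\le r$, and $V_{r+1}$ is an arbitrary distribution. We assume that, for fixed integers $0\le r_1\le r_2\le r$,
\begin{equation}\label{types}
\begin{aligned}
&p_i\asymp1&&\text{for }0\le i\le r_1,\\
&p_i\to0,\quad n^{2/3}p_i\to\infty&&\text{for }r_1<i\le r_2,\\
&n^{2/3}p_i\to\alpha_i\in(0,\infty)&&\text{for }i\in I=\{r_2+1,\dots,r\},\\
&n^{2/3}p_{r+1}\to0 .
\end{aligned}
\end{equation}
If $p_{r+1}=0$, terms with this index are omitted. The atoms $x_i$, $i\in I$, are called \emph{critical}.

It suffices to prove the upper bound for such sequences. Indeed, take any sequence of distributions $F$ and apply Theorem \ref{T3} with $b=1$ and $\varepsilon=1/6$. Pass to a subsequence along which $\#Y$ is constant and the ordered masses $p_i$ of its points, as well as $n^{2/3}p_i$, converge in $[0,\infty]$. Transfer the atoms with $n^{2/3}p_i\to0$ to the remainder, and shift the heaviest atom to zero.

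Put $\lambda_i=np_i$, $\delta_i=\lambda_i^{-1/2}$, $\Delta_i=V_i-E$ and, for $i\le r$, $L_i=L(x_i)$. For sequences of signed measures we write
\begin{align*}
W=\OO(t_n)\quad&\text{if }\ \|H^{\lfloor\eta n\rfloor}W\|=O(t_n)\ \text{ for every fixed }\eta>0,\\
W\approx W'\quad&\text{if }\ \|H^{\lfloor\eta n\rfloor}(W-W')\|=o(n^{-2/3})\ \text{ for every fixed }\eta>0.
\end{align*}
Splitting the power of $H$ shows that $\OO(t_n)\,\OO(t_n')=\OO(t_nt_n')$. By Lemma \ref{smooth}\,a), $\Delta_i=\OO(\delta_i)$. Therefore
\[
u:=H-E=\OO(n^{-1/2}),\qquad v:=\sum_{i\in I}p_i\Delta_i=\OO(n^{-5/6}).
\]
Both $P=\exp(nv)$ and $H-v$ are distributions. For a distribution $G$, put
\[
\Log G=(G-E)-\tfrac12(G-E)^2+\tfrac13(G-E)^3.
\]

\begin{lemma}\label{lin}
Let $m_1,\dots,m_r=O(n)$ be integers. Let $\Lambda$ be a measure with $\|\Lambda\|=O(n)$ and $\Lambda\ge\theta\sum_{i=1}^{r+1}\lambda_iV_i$ for a fixed $\theta>0$. Suppose that
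\[
W:=\sum_{i=1}^rm_iL_i+\Delta[\Lambda]-n\Log H\approx R,
\]
where $R=\OO(n^{-1/2})$ and $\|R\|=O(n)$. Then the law $D=E_\gamma\,e(\Lambda)$ with $\gamma=\sum m_ix_i$ satisfies
\[
\|D-H^n-(H-v)^nPR\|=o(n^{-2/3}).
\]
In particular, $\rho(H^n,D)\le|PR|+o(n^{-2/3})$.
\end{lemma}

\noindent{\bf Proof.} The measures $T_i(t)=E_{\lfloor t\rfloor x_i}\exp((t-\lfloor t\rfloor)L_i)$ have bounded norms. Put
\[
D_j=H^{n-j}e(j\Lambda/n)\prod_{i=1}^rT_i(jm_i/n),\qquad 0\le j\le n,
\]
so that $D_0=H^n$ and $D_n=D$. For $j<n$ let $S_j=H^{n-j-1}e(j\Lambda/n)$. If $j\le n/2$, then $S_j$ has the factor $H^{\lfloor n/3\rfloor}$. Otherwise it has the factor $e(\theta nH/2)$. By Lemma \ref{smooth}\,b), there is $\eta>0$ such that, for all $j<n$ and all $Z$,
\begin{equation}\label{Sj}
\|S_jZ\|\le\|H^{\lfloor\eta n\rfloor}Z\|+e^{-\eta n}\|Z\|.
\end{equation}

The measure $\exp L_i-E_{x_i}$ is an entire function of $\Delta_i$ with a zero of order $12$ at the origin. Hence it is $\Delta_i^{12}$ times a measure of bounded norm. The same is then true of $T_i(t+s)-T_i(t)\exp(sL_i)$, uniformly in $t$ and in bounded $s$. Likewise, $H\exp(-\Log H)-E$ is a bounded multiple of $u^4$. Since $\|W\|=O(n)$, the measure $\exp(W/n)-E-W/n$ is a bounded multiple of $(W/n)^2$.

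All of $\Delta_i^{12}$, $u^4$ and $(W/n)^2$ are $\OO(n^{-2})$. Consequently,
\begin{equation}\label{step}
D_{j+1}-D_j=n^{-1}D_jW+S_jZ_j,
\end{equation}
where $Z_j=\OO(n^{-2})$ and $\|Z_j\|=O(1)$, uniformly in $j$. Multiply \eqref{step} by $W$ and sum over $j$. Since $D_j$ is a bounded multiple of $S_j$ and $W^2=\OO(n^{-1})$, inequality \eqref{Sj} gives $\max_j\|(D_j-H^n)W\|=O(n^{-1})$. Summing \eqref{step} itself, we obtain
\[
\|D-H^n-H^nW\|=O(n^{-1}).
\]
Here $W$ may be replaced by $R$ at the cost $o(n^{-2/3})$.

Finally, let $\widetilde H=(H-v)\exp v$. Then $\widetilde H\ge e^{-1}p_0H$, and
\[
H-\widetilde H=-v(u-v)-(H-v)(\exp v-E-v)=\OO(n^{-4/3}).
\]
Telescoping and Lemma \ref{smooth}\,b) give $\|(H^n-\widetilde H^n)R\|=O(n^{-5/6})$. It remains to note that $\widetilde H^n=(H-v)^nP$. \qed\medskip

The next lemma reproduces all of $n\Log H$ except the quadratic term of the critical atoms.

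\begin{lemma}\label{constr}
There are integers $m_1,\dots,m_{r_2}=O(n)$ and a measure $\Lambda$ such that $\|\Lambda\|=O(n)$, $\Lambda\ge\frac15p_0\sum_{i=1}^{r+1}\lambda_iV_i$ for large $n$, and
\[
\sum_{j=1}^{r_2}m_jL_j+\Delta[\Lambda]-n\Log H\approx\tfrac n2\,v^2 .
\]
\end{lemma}

\noindent{\bf Proof.} All indices in this proof are positive. Call a sequence $Z$ \emph{admissible} if
\[
Z\approx\sum_{j\le r_2}t_jL_j+\Delta[M],
\]
where the $t_j=O(n)$ are real numbers and $M$ is a signed measure with
\[
\|M\|=O(n),\qquad M\ge-o(1)\sum_{j\le r_2}\lambda_jE_{x_j}.
\]
Sums of admissible sequences are admissible.

\smallskip
\emph{Step 1. If $j\le i$, $j\le r_2$, $i>r_1$ and $w=O(p_i\lambda_j)$, then $w\Delta(x_j)$ and $w\Delta(-x_j)$ are admissible.}

The first assertion holds because $w=o(\lambda_j)$. For the second, add $3|w|\,\Omega(x_j)$, which is $\OO(p_i\lambda_j\delta_j^4)=\OO(n^{-1})$ by \eqref{omega4}. By \eqref{omega}, the sum equals
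\[
3|w|L_j-3|w|\Delta(x_j)+\tfrac12|w|\Delta(2x_j)+(|w|+w)\Delta(-x_j).
\]

\emph{Step 2. If $k\le j\le i$, $i>r_1$ and $t=O(p_i\lambda_j)$, then $t\Delta_i\Delta_j\Delta_k$ is admissible.}

Since $\delta_k\le\delta_j$, this measure is $\OO(p_i\delta_i)=\OO(\sqrt{p_i/n})$. For $i>r_2$ it is therefore $\approx0$.

Let $i\le r_2$. We lengthen the steps $x_j$ and $x_k$ so that all three differences have the same order. Put
\[
a=\lceil\delta_i/\delta_j\rceil,\qquad a'=\lceil\delta_i/\delta_k\rceil,\qquad
y_1=x_i,\quad y_2=ax_j,\quad y_3=a'x_k,
\]
and $w=t/(aa')$. Then $w=O(p_i\lambda_i)$, so $w\delta_i^4=O(n^{-1})$. By \eqref{dil}, $\Delta(y_l)=\OO(\delta_i)$ for $l=1,2,3$, and
\[
t\Delta_i\Delta_j\Delta_k=w\Delta(y_1)\Delta(y_2)\Delta(y_3)+\OO(n^{-1}).
\]
Let $\sum^*$ run over the four triples of signs with $\epsilon_1\epsilon_2\epsilon_3=\operatorname{sign}w$, either sign being allowed if $w=0$. Comparison of Taylor expansions up to degree three and Lemma \ref{taylor} give
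\[
w\prod_{l=1}^3\Delta(y_l)=\frac{|w|}4{\sum}^*\Delta(\epsilon_1y_1+\epsilon_2y_2+\epsilon_3y_3)-\frac{|w|}2\sum_{l=1}^3\Sigma(y_l)+\OO(n^{-1}).
\]
The first term on the right has nonnegative coefficients and is admissible. By \eqref{dil}, the second equals
\[
-\tfrac12|w|\big(\Sigma(x_i)+a^2\Sigma(x_j)+a'^2\Sigma(x_k)\big)+\OO(n^{-1}).
\]
The coefficients here are $O(p_i\lambda_i)$, $O(p_i\lambda_j)$ and $O(p_i\lambda_k)$. Step 1 applies to each of them.

\smallskip
\emph{Step 3. The heavy atoms.} Let $U=E+\sum_{j\le r_1}p_j\Delta_j$, and let $U_m$ be the image of the distribution $U$ under $x\mapsto mx$. Put
\[
\Lambda_1=\tfrac n4\,UU_{-1}+\tfrac n{24}\,U_3U_{-1}^3.
\]
Then $\Lambda_1\ge\frac14p_0\sum_{j\le r_1}\lambda_jV_j$, and
\begin{equation}\label{heavy}
n\Log U=\sum_{j\le r_1}\lambda_jL_j+\Delta[\Lambda_1]+\OO(n^{-1}).
\end{equation}
To see this, divide by $n$ and substitute $e^{t_j}$ for $E_{x_j}$. Let $\kappa_1,\kappa_2,\kappa_3$ be the cumulants of a variable equal to $t_j$ with probability $p_j$, $j\le r_1$, and to zero otherwise. Up to terms of degree four, the two sides become
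\[
\kappa_1+\tfrac12\kappa_2+\tfrac16\kappa_3\qquad\text{and}\qquad
\kappa_1+\tfrac14\kappa_2+\tfrac1{24}(6\kappa_2+4\kappa_3).
\]
These are equal. Since $\delta_j\asymp n^{-1/2}$ for $j\le r_1$, Lemma \ref{taylor} gives \eqref{heavy}.

\smallskip
\emph{Step 4. The remaining terms.} Put $\theta_{ij}=1$ for $j<i$ and $\theta_{ii}=1/2$. By Step 2, the cubic part of $n\Log H-n\Log U$ is admissible. The rest is
\[
\sum_{i>r_1}\lambda_i\Delta_i-\sum_{i>r_1}\sum_{j\le i}\theta_{ij}\lambda_ip_j\Delta_i\Delta_j .
\]
The quadratic terms with $j>r_2$ add up to $-\frac n2(v+p_{r+1}\Delta_{r+1})^2\approx-\frac n2v^2$. For $j\le r_2$, the relation $-\Delta_j=\Delta(-x_j)-\Delta_j^2+\OO(\delta_j^3)$ gives
\[
-\Delta_i\Delta_j=V_i\Delta(-x_j)-\Delta(-x_j)-\Delta_i\Delta_j^2+\OO(\delta_i\delta_j^3).
\]
Multiply this by $\theta_{ij}\lambda_ip_j=\theta_{ij}p_i\lambda_j$. The second and third terms become admissible by Steps 1 and 2. The remainder becomes $\OO(n^{-1}\delta_j/\delta_i)=\OO(n^{-1})$. The first terms, together with $\sum_{i>r_1}\lambda_i\Delta_i$, give $\Delta[\Lambda_2]$, where
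\[
\Lambda_2=\sum_{i>r_1}\lambda_iV_i\Big(E+\sum_{j\le\min\{i,r_2\}}\theta_{ij}p_j\Delta(-x_j)\Big)\ge p_0\sum_{i>r_1}\lambda_iV_i .
\]
Thus, with $t_j$ and $M$ as in the definition of admissibility,
\[
n\Log H+\tfrac n2v^2\approx\sum_{j\le r_2}t_jL_j+\Delta[\Lambda_1+\Lambda_2+M].
\]

Put $m_j=\lceil t_j\rceil$ and add $\sum_{j\le r_2}(m_j-t_j)\Omega(x_j)$ to the right side. This is $\approx0$, since $\lambda_j^{-2}=o(n^{-2/3})$ for $j\le r_2$. It makes the coefficients of the $L_j$ integers and removes mass at most $1=o(\lambda_j)$ from each $x_j$. The resulting measure $\Lambda$ has the required properties. \qed\medskip

\noindent{\bf Proof of the upper bounds.} If $I$ is empty, Lemmas \ref{lin} and \ref{constr} give $\rho(H^n,\DD)=o(n^{-2/3})$.

Suppose that $I$ is not empty. Dilations and reflections do not change $\rho(H^n,\DD)$. We may therefore assume that one critical atom is at the point $1$ and that $|x_i|\le1$ for all $i\in I$. Passing to a subsequence, let $x_i\to\xi_i$ for $i\in I$. Put
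\[
\sigma^2=\sum_{i\in I}\lambda_ix_i^2\asymp n^{1/3},\qquad g=\frac n2\Big(\sum_{i\in I}p_ix_i\Big)^2=O(n^{-1/3}).
\]
By Lemma \ref{normal}, the distribution function of $\frac n2Pv^2$, in the standardized variable $y$, is $g\sigma^{-2}\Phi''(y)+o(n^{-2/3})$.

We may add to the expression in Lemma \ref{constr} a correction $Z=mL(1)+\Delta[M]$. Here $m\in\{0,1\}$, $\|M\|=O(1)$, and the negative part of $M$ must lie on the critical atoms. The conditions on the shift and the spectral measure in Lemma \ref{lin} are preserved. Hence, if $Z\approx Z'=\OO(n^{-2/3})$ and $\|Z'\|=O(1)$, then
\begin{equation}\label{final}
\rho(H^n,\DD)\le\big|P\big(\tfrac n2v^2+Z'\big)\big|+o(n^{-2/3}).
\end{equation}
We evaluate the right side by Lemma \ref{normal} in three cases.

\smallskip
\emph{Case 1: $\xi_i<0$ for some $i\in I$.} Take $w=-g/x_i\ge0$ and
\[
Z=w\big(\Delta(1+x_i)-\Delta(1)-\Delta_i\big)=w\Delta(1)\Delta_i=Z'.
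\]
The coefficient of $\sigma^{-2}\Phi''$ becomes $g+wx_i=0$. So $\rho(H^n,\DD)=o(n^{-2/3})$.

\smallskip
\emph{Case 2: $0<\xi_i<1$ for some $i\in I$.} Take $w=g/(x_i-x_i^2)\ge0$ and
\[
Z=w\big(\Delta(1-x_i)-\Delta(1)+\Delta_i\big),\qquad Z'=w\big(\Delta_i^2-\Delta(1)\Delta_i\big).
\]
Then $Z=E_{-x_i}Z'\approx Z'$. The coefficient $g+w(x_i^2-x_i)$ vanishes, and again $\rho(H^n,\DD)=o(n^{-2/3})$.

\smallskip
\emph{Case 3: every $\xi_i$ is $0$ or $1$.} Let $\alpha=\sum_{i\in I}\alpha_i\xi_i>0$. Then $\sigma^2\sim\alpha n^{1/3}$ and $g\sigma^{-2}\sim\frac12\alpha n^{-2/3}$. Since $\max|\Phi''|=\phi(1)$, the choice $Z=Z'=0$ in \eqref{final} gives
\[
\limsup n^{2/3}\rho(H^n,\DD)\le\frac{\alpha}{2\sqrt{2\pi e}}.
\]
Alternatively, take $w=(3-\beta_0)/(12\sigma^2)-g=O(n^{-1/3})$ and
\[
Z=\Omega(1)+w\Delta(1)^2,\qquad Z'=\tfrac1{12}\Delta(1)^4+w\Delta(1)^2 .
\]
Here $m=1$ and $M=(\frac16+w)E_2+\frac13E_{-1}-(1+2w)E_1$, which is allowed for large $n$. The distribution function in \eqref{final} is, up to $o(n^{-2/3})$,
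\[
\frac{\Phi^{(4)}(y)+(3-\beta_0)\Phi''(y)}{12\,\sigma^4}=-\frac{(y^3-\beta_0y)\,\phi(y)}{12\,\sigma^4}.
\]
Its largest absolute value is $\mu/(12\sqrt{2\pi}\,\sigma^4)$. The better of the two choices gives
\[
\limsup n^{2/3}\rho(H^n,\DD)\le K(\alpha).
\]

The sequence in Theorem \ref{T2} falls under Case 3, so its upper bound is proved. Moreover, every sequence of distributions $F$, along any infinite set of indices $n$, has a subsequence on which $\limsup n^{2/3}\rho(F^n,\DD)\le\max K$. This proves the upper bound in Theorem \ref{T1}. \qed

\section{Proof of the lower bounds in Theorems \ref{T1} and \ref{T2}}

Let $H$ be as in Theorem \ref{T2}. It has the form \eqref{H}, \eqref{types} with one critical atom. Put
\[
\lambda=np=\sigma^2,\qquad \ell=\log n,\qquad\Delta=\Delta(1).
\]
Then $H-v=E$, $P=e(\lambda E_1)$ and $p\asymp\sigma^{-4}\asymp n^{-2/3}$. We prove that, for every sequence $D\in\DD$,
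\begin{equation}\label{lower}
\liminf n^{2/3}\rho^*(H^n,D)\ge2K(\alpha).
\end{equation}
Since $\rho\le\rho^*\le2\rho$, this gives the lower bound in Theorem \ref{T2}. The best choice of $\alpha$ then gives the lower bound in Theorem \ref{T1}, and the statements for $\rho^*$ follow as well. Passing to a subsequence, we may assume that $\rho^*(H^n,D)=O(\sigma^{-4})$.

\smallskip
\emph{Step 1. Reduction to laws on the integers.} By Bernstein's inequality, $H^n$ has mass $O(\sigma^{-4})$ outside $J=[\lambda-\ell\sigma,\lambda+\ell\sigma]$. Comparing the atoms of $D$ and $H^n$ at the integers of $J$, we find that $D\{\Z\}\ge1-O(\ell\sigma^{-3})$.

An infinitely divisible law with an atom has no Gaussian component and has a finite spectral measure \cite[Theorem 27.4]{S}. Hence $D=E_\gamma\,e(\Lambda)$, where we take $\Lambda\{0\}=0$. Uniformly in integers $m$,
\[
\int(1-\cos2\pi mx)\,\Lambda\{dx\}=-\log|\widehat D(2\pi m)|=O(\ell\sigma^{-3}),
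\]
where $\widehat D$ is the characteristic function. Averaging over $1\le m\le N$ and letting $N\to\infty$ gives $\Lambda\{\R\setminus\Z\}=O(\ell\sigma^{-3})$. Then $D\{\gamma+\Z\}\to1$, so $\gamma\in\Z$ for large $n$.

Round every jump up to an integer. For $m\in\Z$, the event that the sum is at most $m$ is unaffected unless at least two noninteger jumps occur. This has probability $O(\ell^2\sigma^{-6})=o(\sigma^{-4})$. Thus rounding increases $\rho^*(H^n,D)$ by at most $o(\sigma^{-4})$, and we may assume that
\[
D=E_\gamma\,e(\Lambda),\qquad\gamma\in\Z,\qquad\Lambda=\sum_{k\in\Z\setminus\{0\}}b_kE_k .
\]

\emph{Step 2. Jumps other than $1$ are few.} Both laws have mass $O(\sigma^{-4})$ outside $J$. Integration by parts over $J$ gives $\widehat D(t)-\widehat H(t)^n=O(\ell\sigma^{-4})$ for $|t|\le2/\sigma$. For these $t$, the function $\widehat H(t)^n=\exp\{\lambda(e^{it}-1)+O(\sigma^{-4})\}$ is bounded away from zero. Taking continuous logarithms, we obtain
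\begin{equation}\label{g}
g(t):=i\gamma t+\sum_kb_k(e^{ikt}-1)-\lambda(e^{it}-1)=O(\ell\sigma^{-4}),\qquad|t|\le2/\sigma.
\end{equation}

For $0\le t\le1/\sigma$ consider
\[
h_t(x)=(1-\cos tx)(1-\cos t(x-1))=\sum_{|j|\le2}c_j(t)e^{ijtx},\qquad\sum_j|c_j(t)|\le4 .
\]
Since $h_t(0)=h_t'(0)=h_t(1)=0$, we have
\[
\sum_kb_kh_t(k)=\sum_jc_j(t)g(jt)=O(\ell\sigma^{-4}).
\]
For integers $k\ne0,1$, the average of $h_t(k)$ over $t$ is at least $c\min\{k^4\sigma^{-4},1\}$. For $|k|\le2\sigma$ this follows from $1-\cos x\ge x^2/5$ on $[-\pi,\pi]$. For $|k|>2\sigma$ it follows from $h_t(k)=(1-\cos tk)^2+O(\sigma^{-1})$. Therefore
\begin{equation}\label{few}
\sum_{k\ne0,1}b_k\min\{k^4,\sigma^4\}=O(\ell).
\end{equation}

\emph{Step 3. Linearization.} For $m\in\Z$ and even $j\ge2$, Newton's formula reads
\begin{equation}\label{newton}
E_m=\sum_{i=0}^{j-1}\binom mi\Delta^i+\Delta^jQ_{m,j},
\end{equation}
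where $Q_{m,j}$ is a nonnegative measure of mass $\binom mj$ on the integers between $0$ and $m$. To obtain it, iterate $j$ times the identity $E_m-E=\Delta\sum_{0\le i<m}E_i$ if $m\ge0$, or $E_m-E=-\Delta\sum_{m\le i<0}E_i$ if $m<0$.

Taking $m=k+1$, $j=4$ and multiplying by $E_{-1}$, we get
\begin{equation}\label{gauss}
\Delta(k)=k\Delta+\binom k2E_{-1}\Delta^2+\binom{k+1}3E_{-1}\Delta^3+R_k,
\end{equation}
where $R_k=\Delta^4E_{-1}Q_{k+1,4}$. We use this for $|k|\le\sigma$. For $|k|>\sigma$ we put $R_k=\Delta(k)$ instead. By Lemma \ref{taylor},
\begin{equation}\label{L1}
L(1)=\Delta-\tfrac12E_{-1}\Delta^2-\tfrac16E_{-1}\Delta^3+\tfrac1{12}\Delta^4+\OO(\sigma^{-5}).
\end{equation}
Let $\sum'$ run over $k\ne0,1$ with $|k|\le\sigma$, and put
\begin{gather*}
a_1=\gamma+b_1-\lambda+{\sum}'kb_k,\\
a_2=-\frac\gamma2+{\sum}'\binom k2b_k,\qquad a_3=-\frac\gamma6+{\sum}'\binom{k+1}3b_k .
\end{gather*}
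Insert the Fourier transform of \eqref{gauss}, and the expansion of $it$ corresponding to \eqref{L1}, into \eqref{g}. In view of \eqref{few}, for $z=e^{it}$ and $|t|\le1/\sigma$,
\[
a_1(z-1)+a_2z^{-1}(z-1)^2+a_3z^{-1}(z-1)^3=O\big((\ell+|\gamma|)\sigma^{-4}\big).
\]
Multiplied by $\sigma$, $\sigma^2$, $\sigma^3$ respectively, the three functions of $z$ converge uniformly in $s=\sigma t\in[-1,1]$ to $is$, $(is)^2$, $(is)^3$. These limits are linearly independent. Hence $a_j=O((\ell+|\gamma|)\sigma^{j-4})$. The formula for $a_2$ and \eqref{few} now imply that $\gamma=O(\ell)$. Thus
\begin{equation}\label{aj}
a_j=O(\ell\sigma^{j-4}),\qquad b_1=\lambda+O(\ell).
\end{equation}
Also $\gamma\ge-2a_2=o(1)$, so the integer $\gamma$ is nonnegative for large $n$.

We have $n\Log H\approx\lambda\Delta-\frac12\lambda p\Delta^2$. Therefore Lemma \ref{lin} applies with $m_1=\gamma$ and
\begin{equation}\label{R}
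R=a_1\Delta+a_2E_{-1}\Delta^2+a_3E_{-1}\Delta^3+\frac{\lambda p}2\Delta^2+\frac\gamma{12}\Delta^4+\sum_{k\ne0,1}b_kR_k ,
\end{equation}
which is $\OO(\ell\sigma^{-4})$ by \eqref{few} and \eqref{aj}. We conclude that
\[
\|D-H^n-PR\|=o(\sigma^{-4}).
\]

\emph{Step 4. Testing.} With the functions of Lemma \ref{dual}, put
\[
T_j(W)=\int f_j\Big(\frac{x-\lambda}\sigma\Big)\,(PW)\{dx\},\qquad j=2,4 .
\]
Each $f_j$ is a combination of indicators of intervals with total absolute weight $1/2$. Hence
\begin{equation}\label{test}
\tfrac12\rho^*(H^n,D)\ge T_j(R)-o(\sigma^{-4}).
\end{equation}
By Lemma \ref{normal}, uniformly in $k\in\Z$,
\begin{equation}\label{Tk}
T_j(E_k\Delta^i)=\sigma^{-i}\big(G_j^{(i)}(k/\sigma)+O(\sigma^{-1})\big),\qquad0\le i\le4 .
\end{equation}
The derivatives of $G_j$ of orders $1,\dots,j-1$ vanish at zero. So
\begin{equation}\label{low}
T_j(\Delta^i),\ T_j(E_{-1}\Delta^i)=O(\sigma^{-i-1}),\qquad1\le i<j .
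\end{equation}
Fix $\theta\in(0,1)$ such that $G_j^{(j)}>0$ on $[-2\theta,2\theta]$ for $j=2,4$. By Lemma \ref{dual}, there is $c>0$ with $G_j(y)-G_j(0)\ge c$ for $|y|\ge\theta$.

Suppose first that $\gamma\ge1$. For large $n$ we have $T_4(R_k)\ge0$ for all $k\ne0,1$. For $|k|\le\theta\sigma$ this follows from \eqref{Tk} and the positivity of $Q_{k+1,4}$. For $|k|>\theta\sigma$, relations \eqref{gauss}, \eqref{Tk} and \eqref{low} give
\[
T_4(R_k)=G_4(k/\sigma)-G_4(0)+O(\sigma^{-1})>0 .
\]
By \eqref{aj} and \eqref{low}, the first four terms of \eqref{R} contribute $O(\ell\sigma^{-5})$. Hence
\begin{equation}\label{c1}
T_4(R)\ge\frac{G_4^{(4)}(0)}{12\,\sigma^4}-o(\sigma^{-4})=\Big(\frac{\mu}{12\sqrt{2\pi}\,\alpha^2}-o(1)\Big)n^{-2/3}.
\end{equation}

Now suppose that $\gamma=0$. Then \eqref{R} can be rewritten as
\[
R=a_1\Delta+\frac{\lambda p}2\Delta^2+{\sum}'b_k\big(\Delta(k)-k\Delta\big)+\sum_{|k|>\sigma}b_k\Delta(k).
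\]
For large $n$, the functional $T_2$ is nonnegative on every term of the two sums. For $|k|\le\theta\sigma$, use \eqref{newton} with $j=2$ and \eqref{Tk}. For $|k|>\theta\sigma$, the value is $b_k(G_2(k/\sigma)-G_2(0)+O(\sigma^{-1}))$. Since $T_2(a_1\Delta)=O(\ell\sigma^{-5})$, we obtain
\begin{equation}\label{c2}
T_2(R)\ge\frac p2\,G_2''(0)-o(\sigma^{-4})=\Big(\frac{\alpha}{2\sqrt{2\pi e}}-o(1)\Big)n^{-2/3}.
\end{equation}

Inequalities \eqref{test}, \eqref{c1} and \eqref{c2} imply \eqref{lower}. Theorems \ref{T1} and \ref{T2} are proved. \qed

\begin{thebibliography}{99}

\bibitem{A81} T. V. Arak, \emph{On the convergence rate in Kolmogorov's uniform limit theorem. I, II}. Theory Probab. Appl. \textbf{26} (1981).

\bibitem{A82} T. V. Arak, \emph{An improvement of the lower bound for the rate of convergence in Kolmogorov's uniform limit theorem}. Theory Probab. Appl. \textbf{27} (1982).

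\bibitem{AZ} T. V. Arak, A. Yu. Zaitsev, \emph{Uniform limit theorems for sums of independent random variables}. Proc. Steklov Inst. Math. \textbf{174} (1988).

\bibitem{CN} V. \v Cekanavi\v cius, S. Y. Novak, \emph{Compound Poisson approximation}. Probab. Surveys \textbf{19} (2022), 271--350.

\bibitem{DP} C. Daskalakis, C. Papadimitriou, \emph{Sparse covers for sums of indicators}. Probab. Theory Related Fields \textbf{162} (2015), 679--705.

\bibitem{EGZ} Yu. S. Eliseeva, F. G\"otze, A. Yu. Zaitsev, \emph{Arak inequalities for concentration functions and the Littlewood--Offord problem}. arXiv:1506.09034.

\bibitem{GZ} F. G\"otze, A. Yu. Zaitsev, \emph{New applications of Arak's inequalities to the Littlewood--Offord problem}. arXiv:1611.00831.

\bibitem{H} G. Hal\'asz, \emph{Estimates for the concentration function of combinatorial number theory and probability}. Period. Math. Hungar. \textbf{8} (1977), 197--211.

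\bibitem{IP} I. A. Ibragimov, E. L. Presman, \emph{On the rate of approach of the distributions of sums of independent random variables to accompanying distributions}. Theory Probab. Appl. \textbf{18} (1973), 713--727.

\bibitem{K56} A. N. Kolmogorov, \emph{Two uniform limit theorems for sums of independent random variables}. Theory Probab. Appl. \textbf{1} (1956), 384--394.

\bibitem{K63} A. N. Kolmogorov, \emph{Approximation of distributions of sums of independent terms by infinitely divisible distributions}. Trudy Moskov. Mat. Obshch. \textbf{12} (1963), 437--451.

\bibitem{LC} L. Le Cam, \emph{On the distribution of sums of independent random variables}. In: Bernoulli, Bayes, Laplace. Springer, 1965, 179--202.

\bibitem{M60} L. D. Meshalkin, \emph{On the approximation of polynomial distributions by infinitely divisible laws}. Theory Probab. Appl. \textbf{5} (1960).

\bibitem{M61} L. D. Meshalkin, \emph{On the approximation of distributions of sums by infinitely divisible laws}. Theory Probab. Appl. \textbf{6} (1961).

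\bibitem{NV} H. Nguyen, V. Vu, \emph{Optimal inverse Littlewood--Offord theorems}. Adv. Math. \textbf{226} (2011), 5298--5319.

\bibitem{P83} E. L. Presman, \emph{Approximation of binomial distributions by infinitely divisible ones}. Theory Probab. Appl. \textbf{28} (1983).

\bibitem{S} K. Sato, \emph{L\'evy processes and infinitely divisible distributions}. Cambridge University Press, 1999.

\bibitem{TV} T. Tao, V. Vu, \emph{Inverse Littlewood--Offord theorems and the condition number of random discrete matrices}. Ann. of Math. \textbf{169} (2009), 595--632.

\bibitem{Z25} A. Yu. Zaitsev, \emph{Estimates of transport distance in the central limit theorem}. arXiv preprint, November 2025.

\end{thebibliography}

\end{document}
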